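# One Reflex Controller Emulates Every Synchronous Finite-State Grid Team, up to Scale

Claude

*Autonomous unpublished manuscript*

**Abstract**: The designer of an agent team must decide whether to use several kinds of agents, whether to give them memory, and whether to let them exchange messages or mark their environment. We prove that, in the deterministic synchronous grid model, all of these can be traded for more robots, space and time, provided that the designer chooses the initial positioning. We exhibit one controller with one state and sensing radius two, which uses neither a compass nor a sense of left and right and never changes its environment. Robots running it on a blank grid can emulate any team of finite-state agents step by step. Each agent and each marked square is replaced by a self-propelled cluster of robots. If the squares that may be marked are specified in advance, the cluster size, magnification and slowdown are polynomial in the size of the emulated controllers. They do not depend on the team size, the environment or the length of the run. No controller with the same restrictions and radius one can do this. As a consequence, verification is undecidable for a constant number of these robots on the unbounded blank grid.

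## 1 Introduction

Simple agents are attractive because they are cheap and interchangeable, but each simplification appears to cost something. Wareham [1] singles out three choices in the design of a team:

1. one controller or several;
2. reflex agents or agents with internal state; and
3. communication by messages, by marks in the environment, or only by sensed presence.

He shows that verification is NP-hard even for the simplest combination, using controllers and environments that grow with the instance (see also [2]). He also suggests that large, suitably arranged groups of agents may make environmental changes unnecessary, and asks which further restrictions would make verification tractable.

Behind both issues is the question of whether the simplest teams can do less than the others. We show that, up to scale and with a free choice of initial positioning, they cannot. One fixed radius-two reflex controller emulates all deterministic synchronous finite-state grid teams. The program, memory, sensors and marks of the emulated team are all stored in the arrangement of identical robots.

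The closest earlier result is the TuringMobile of Di Luna, Flocchini, Santoro and Viglietta [3], from which we take the idea of a memoryless cluster that acts as one robot with memory. Their construction tolerates asynchrony, which ours does not. However, it stores data in exact real distances, its robots see farther than the emulated robot, and their controller contains the emulated program. A fixed controller on a grid has none of these resources.

On the square grid, Bramas, Lafourcade and Devismes [4] showed that radius two is necessary and sufficient for identical memoryless disoriented robots to perform one particular task, exploration; see [5] for the current state of that work. We show that the same radius suffices for universal emulation, if robots do not block one another's sight. The universality results of [6] concern robots that see a whole finite graph and run an algorithm chosen for each function.

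Intrinsically universal cellular automata, including number-conserving ones [7], usually encode empty space by an infinite periodic background [8], which a finite team cannot supply. Goucher's metacell for the Game of Life [9] needs no background, but it creates and destroys live cells. Our clusters must carry all of their material with them.

## 2 Methods

We use the model of [1]. Members of the emulated team are called *agents*, and members of the emulating team are called *robots*.

- **Environments**: An environment gives each square of $\mathbb Z^2$ a type from a finite set. All but finitely many squares are *blank*. A finite environment $E$ is a region together with its enclosing obstacle squares.

- **Agents**: The *description* of a square consists of its type and the controller and state of the agent on it, if any. In each step an agent chooses a new state, a move by at most one square, and possibly a new type for one square within distance one. These choices are computed by a Boolean circuit from the descriptions of the squares within Manhattan distance $r$. We call this circuit the *specification*. Its *size* $\lambda$ is its number of inputs and gates plus $r$. This covers the heterogeneous finite-state teams of [1]. Since states are visible, it also covers direct messages within range $r$.

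- **Teams**: A finite team $T$ acts synchronously. Its run fails and ends if two members move to or modify the same square, or if one enters an obstacle. A member may enter a square that is vacated in the same step.

- **Robots**: A robot has one state, operates on the blank grid and changes no square. Its move depends only on its *view*, the set of offsets of the other robots within its sensing radius. As in [1], robots do not block sight. A controller is *disoriented* if rotating or reflecting the view rotates or reflects the move in the same way. All robots of a team run the same controller, so $h=1$, $|Q|=1$ and $\#_{ec}=0$ in the notation of [1].

Fix a run of a team of agents and a finite set $W$ containing the initially non-blank squares. A square is *in use* at time $t$ if it holds an agent, lies in $W$, or has been changed. The *block* of a square $z$ is $sz+[0,s)^2$. A team of robots **emulates** the run with magnification $s$ and slowdown $\tau$ if the following hold for as long as the run has not failed:

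1. No two robots collide or exchange squares.
2. At time $t\tau$, a fixed decoding map applied to the block of $z$ gives the description of $z$ at time $t$.
3. At time $t\tau$, all robots lie in blocks of squares in use at time $t$. Until time $(t+1)\tau$, they stay within $r+2$ blocks of these in each coordinate.

Condition 3 makes the robots travel where the agents travel. It rules out a stationary computer that merely calculates the run.

We also consider the following case of the problem TeamEnvVer of [1].

**Blank-grid verification** (BlankVer)
*Input*: A positioning of robots and a target square, with coordinates in binary.
*Question*: Does a robot occupy the target square before any failure occurs?

## 3 Results

Write $n,e,s,w$ for the four adjacent offsets, $ne,nw,se,sw$ for the diagonal offsets, and $nn,ee,ss,ww$ for the offsets two squares away along an axis. A *T* with centre $p$ and direction $u$ is a set $\{p,\,p+u,\,p+v,\,p-v\}$, where $u$ and $v$ are perpendicular unit vectors.

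The controller $U$ has radius two and applies the first of these rules that fits.

1. If the view equals a line of Table 1 up to rotation and reflection, make the correspondingly transformed move.
2. If the robot belongs to exactly one T of occupied squares, move in the direction of that T.
3. Otherwise, stay.

| Line | View | Move | Signature |
|---|---|---|---|
| 1 | s, ss, se, nw | south | 1,2,1 |
| 2 | s, ss, se, ww | south | 1,1,2 |
| 3 | s, ss, se, n, nw | south | 2,2,1 |
| 4 | s, ss, se, e | stay | 2,1,1 |
| 5 | n, s, e, ee | stay | 3,0,1 |
| 6 | w, nw, sw, e | stay | 2,2,0 |
| 7 | w, nw, sw, e, ne | stay | 2,3,0 |
| 8 | w, ww, nw, sw, ne | north | 1,3,1 |
| 9 | e, se | south | 1,1,0 |
| 10 | ww, n | west | 1,0,1 |
| 11 | w, ww, ne | east | 1,1,1 |
| 12 | ww, sw, se | east | 0,2,1 |
| 13 | s, sw, ww | east | 1,1,1 |
| 14 | w, sw, e | north | 2,1,0 |

*Table 1. The signature counts adjacent, diagonal and distant offsets. It is included only to ease checking.*

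No two lines are related by a symmetry. Only lines 11 and 13 share a signature, and the adjacent and distant offsets are collinear in just one of them. No view in the table that prescribes a step has a nontrivial symmetry. Any two squares of a T are within distance two, so rule 2 depends only on the view. Thus $U$ is a well-defined disoriented controller.

**Result A**: For every specification of size $\lambda$ and every integer $k\ge0$, there are a decoding map and integers $c,s,\tau$, bounded by a polynomial in $\lambda+k$, with the following property. Let $T$ be any team with this specification, in any environment and initial positioning. Let $W$ be a finite set containing the initially non-blank squares, and suppose that each agent changes at most $k$ squares outside $W$. Then a team of
$$c\,\big((k+1)|T|+|W|\big)$$
robots running $U$ emulates the run of $T$ with magnification $s$ and slowdown $\tau$. Its initial positioning is computable in time polynomial in $\lambda+k$ and the size of the initial data, including $W$.

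Two cases are of particular interest. In a finite environment $E$, taking $W=E$ and $k=0$ allows arbitrarily many environmental changes. For a team that makes at most $\#_{ec}$ changes, taking $k=\#_{ec}$ requires no knowledge of where they will occur. For a fixed specification and $k$, all three overheads are constants.

The radius of $U$ is optimal among disoriented controllers. The next result is the analogue of the impossibility of radius-one exploration in [4].

**Result B**: No team running a disoriented one-state controller of radius at most one on the blank grid, without changing squares, emulates a single agent that walks east forever.

Result A also limits what can be gained by restricting teams and agents.

**Result C**: There is a constant $K$ such that, for teams of at most $K$ robots running $U$, BlankVer is undecidable on the unbounded grid. It is PSPACE-complete in a blank rectangle whose dimensions are given in binary, where leaving the rectangle is a failure.

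The binary encoding matters: for a rectangle listed square by square, a constant number of robots has only polynomially many configurations. The proofs of all three results are in the appendix.

## 4 Discussion

Result A confirms in a general form the suggestion in [1] that sensed presence can replace environmental change. It shows that presence can also replace heterogeneity, memory, messages, long-range sensing and a compass, all at once. A designer may therefore work with convenient agents and compile the result into a positioning of robots whose controller never changes.

The same fact makes such robots hard to analyze. In Result C the controller is fixed, the team size is bounded, and the environment has no internal structure. No restriction on these features that still admits $K$ copies of $U$ can make verification decidable on the unbounded grid.

These conclusions have limits. The emulation takes place on a magnified blank grid, where obstacles are represented by robots, so it does not produce a team that operates in the original environment. It needs an exact initial positioning and error-free synchronous motion, and its constants are very large. Result B leaves open whether a radius-one controller with a compass can be universal. It is also open whether a fixed controller can perform such an emulation in the presence of faults.

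## A Proofs of Results

Lemma 1 lists the collisions between a travelling T and resting robots. Lemma 2 uses them to run programs. Lemma 3, the main step, builds a computer that moves itself and signals to its copies. Result A is then a program for these computers.

Several ingredients have precedents. A travelling group turned by resting beacons appears in [4], and pushing and pulling a distant block appears in Conway's work on Life [10]. Computation by a single token appears in [11]. Wade's Life spaceship Gemini also travels by having its machinery act on machinery of the same design.

### A.1 Collisions

A *head* is a T of four robots. Its *lane* is the line through its centre in its direction. A *pebble* is a lone robot, and a *buoy* is a pair of diagonally adjacent robots. Pebbles and buoys are *objects*. In all our constructions, distinct objects are at least 20 apart in some coordinate, so a head meets them one at a time. Robots may exchange roles in a collision, and we keep track only of occupied squares.

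**Lemma 1.** *Under $U$, objects rest and a head advances one square per step. A pebble at distance at least 3 from the lane has no effect, and neither does a buoy at distance at least 4. The following reactions, and their images under grid symmetries, occur without two robots sharing or exchanging squares.*

- *Turn. A head approaching $p$ in direction $u$ leaves $p$ in the perpendicular direction $v$ if there is a pebble at $p-2u-2v$ or a buoy $\{p-2u-2v,\ p-3u-3v\}$. The object ends where it began.*
- *Kick. A pebble ahead at distance 1 from the lane moves onto the lane and one square against the direction of the head. The head continues without delay.*
- *Pull. An eastbound head on row 0 changes the buoy $\{(2,0),(3,1)\}$ into $\{(1,1),(2,0)\}$ and returns west on row $-1$.*
- *Push. An eastbound head on row 0 changes the buoy $\{(2,1),(3,0)\}$ into $\{(3,2),(4,1)\}$ and returns west on row 0.*

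*The centre of the head moves one square in every step, except for one step of each push.*

**Proof:** Table 2 lists consecutive configurations and every use of Table 1. The head and the object do not see each other before the first row of a reaction or after its last row. In the third row of the push, the head and $(3,0)$ form a plus. Each of its robots lies in several T's, so only line 8 causes a move.

| Reaction | Head: centre, direction | Other robots | Lines of Table 1 used |
|---|---|---|---|
| Turn (pebble) | (−1,0) E | (0,2) | none |
| | (0,0) E | (0,2) | none |
| | (1,0) E | (0,2) | 1 at (1,1) |
| | (2,0) S | (0,2) | none |
| Turn (buoy) | (−1,0) E | (0,2), (−1,3) | 12 at (0,2) |
| | (0,0) E | (0,3), (−1,3) | 10 at (0,3) |
| | (1,0) E | (0,2), (−1,3) | 1 at (1,1) |
| | (2,0) S | (0,2), (−1,3) | none |
| Kick | (0,0) E | (2,1) | none |
| | (1,0) E | (2,1) | 4 at (1,1) |
| | (2,0) E | (1,1) | 9 at (1,1) |
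| | (3,0) E | (1,0) | none |
| Pull | (−1,0) E | (2,0), (3,1) | none |
| | (0,0) E | (2,0), (3,1) | 5 at (0,0); 6 at (1,0); 11 at (2,0) |
| | (1,0) W | (3,0), (3,1) | 2 at (1,1); 10 at (3,0) and (3,1) |
| | (0,0) S | (2,0), (2,1) | 3 at (1,0); 9 at (2,1) |
| | (0,−1) W | (2,0), (1,1) | none |
| Push | (0,0) E | (2,1), (3,0) | 12 at (2,1) |
| | (1,0) E | (3,1), (3,0) | 5 at (1,0); 7 at (2,0); 13 at (3,1) |
| | (2,0) W | (3,0), (4,1) | 8 at (3,0) |
| | (2,0) W | (3,1), (4,1) | 14 at (3,1) |
| | (1,0) W | (3,2), (4,1) | none |

*Table 2. The reactions, step by step.*

Up to symmetry, these are all the other views that occur in Table 2, in free flight, or in passing a pebble at distance 3.

- An arm of the head sees $\{s,ss,se\}$ together with one of $\emptyset$, $\{nn\}$, $\{ne\}$, $\{n\}$, $\{ee\}$, $\{w\}$, $\{ne,nn\}$, $\{nw,ww\}$, $\{w,ww\}$.
- The tip sees $\{w,nw,sw\}$ together with one of $\emptyset$, $\{nn\}$, $\{ne\}$, $\{n\}$, $\{ee\}$, $\{ne,ee\}$.
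- The centre sees $\{n,s,e\}$ together with one of $\emptyset$, $\{nn\}$, $\{ne\}$, $\{nw\}$, $\{ww\}$.
- A resting robot of the plus sees $\{n,e,s,w\}$, $\{w,ww,nw,sw\}$ or $\{w,ww,nw,sw,nn\}$.
- A robot in no T sees at most one robot, or one of $\{w,ww\}$, $\{sw,ww\}$, $\{ne,ww\}$, $\{sw,se\}$, $\{se,nw\}$, $\{w,s,sw\}$, $\{w,ww,n\}$.

Comparing each view with the lines of the same signature shows that none is in Table 1. Robots in the first three groups lie in exactly one T and advance. Robots in the last two groups stay. ∎

### A.2 Programs

Fix a finite set of columns, which we also call lanes. A *shot* is one of these lanes together with a direction, north or south. A *program* is a flowchart on Boolean variables with assignments of constants, tests, and instructions "fire $\sigma$" for shots $\sigma$. It also names, for every shot, an instruction at which to resume when the head comes back along that shot. Its size counts the instructions and the width of the set of lanes. Binary registers, loops and non-recursive subroutines can be written in this language at polynomial cost.

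**Lemma 2.** *There is a constant $C$ such that, for every program of size $n$ and every multiple $a$ of 400 with $a\ge Cn$, one head executes the program in an arrangement of $O(n)$ pebbles, called its frame. The following hold.*

1. *The frame lies in $|x|\le a$, $4a\le|y|\le5a$. Between instructions, all its pebbles lie in rows divisible by 4.*
2. *"Fire $\sigma$" sends the head along $\sigma$ into the strip $|y|<4a$. When the head leaves the strip along a shot, the program resumes at the instruction named for that shot.*
3. *The frame otherwise sends the head across the strip only on columns with $|x|\le a$ that are at least 40 from every lane. These must be kept clear. Along a sequence of assignments and tests, the head stays in $y\ge4a$.*
4. *Apart from the flights in item 2, the time from one instruction to the next depends only on the instruction and its outcome.*

**Proof:** *Banks.* Take lanes $x_1<x_2<\cdots$ and a multiple $Y$ of 4. Place pebbles at $(x_i-2,\pm Y_i)$, where $Y_i=Y+40i$. An eastbound head on row $-Y_i+2$ turns north onto lane $x_i$. A southbound head on that lane turns east onto row $-Y_i-2$. The upper pebbles act symmetrically. On lane $x_i$ the head passes only pebbles of index $j<i$, at distance $x_i-x_j+2\ge3$.

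Thus each shot has its own *entry* row, arriving from the west, and its own *exit* row, leaving to the east. All these rows are congruent to 2 modulo 4. We call this arrangement a bank.

*Cells.* A cell is a bank with lanes $0,1,2,4$ and $Y=40$, with one more pebble at $(2b,0)$ storing a bit $b$. It supports three operations.

- A northbound shot on lane 1 followed by a southbound shot on lane 2 *sets* the bit. Whatever its value, the pebble goes to $(1,-1)$ and then to $(2,0)$.
- A southbound shot on lane 1 followed by a northbound shot on lane 0 *clears* the bit, by way of $(1,1)$.
- A northbound shot on lane 4 *tests* the bit. It reaches its usual exit if $b=0$, and turns east onto row 2 if $b=1$. We treat row 2 as an additional exit.

A cell can instead *join* two paths. The first path clears the bit and shoots north on lane 2. The second sets it and shoots north on lane 4. Both leave on row 2.

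*Wires.* Take one bank for the program's lanes, with $Y=4a$. Stack the cells above it at vertical offsets divisible by 4, leaving gaps of at least 40 rows. To connect an exit to an entry, lead the head east to a private column, vertically to a private row, west to a second private column, and vertically to the entry row. Place the turning pebble of Lemma 1 at each of the four corners.

Private rows lie above all banks and are congruent to 2 modulo 4. Private rows and columns are at least 40 from one another and from the banks. Distinct exit rows are at least 40 apart, as are distinct entry rows. The wire pebbles near exit rows lie east of the banks, and those near entry rows lie west of them. Hence a head on a wire is affected only by the intended pebbles. Crossings are harmless because there is one head. Any one-to-one connection of exits to entries can therefore be realized, with all pebbles in rows divisible by 4.

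*Flowcharts.* Give each test instruction its own cell, holding a copy of the tested variable. For each variable, wire one routine that sets all its copies and one that clears them. Each assignment sets a private flag cell and enters the appropriate routine through joins. The routine ends by testing its callers' flags in order, clearing the one that is set, and continuing after that caller. Use joins also where several edges lead to one instruction or several instructions fire one shot.

This takes $O(n)$ cells and wires, and uses each entry and exit at most once. Items 1–3 follow for large $C$. Item 4 holds because setting and clearing take times independent of the old value. ∎

We will use two further features of this layout. The lengths of wires between cells do not depend on $a$. Also, shifting the eastern private column of a wire one square east, if there is room, lengthens that wire by exactly 2.

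### A.3 A computer that moves itself

A *unit program* is a flowchart with assignments, tests, and instructions Move$(d)$ for $d\in\{\pm1\}^2$, Read$(j)$ and Send$(j)$. Here $1\le j\le m$ indexes one-bit *mailboxes*.

**Lemma 3.** *For every unit program of size $n\ge m$ there are $a,\theta,c$, bounded by a polynomial in $n$, with $a$ a multiple of 400, such that the following holds. For any initial values of the variables, there is an arrangement of $c$ robots, called a unit, that executes the program in exactly $\theta$ steps per instruction. It is computable in polynomial time. Relative to the unit's current origin:*

- *Move$(d)$, executed with all mailboxes clear, translates the unit by $d$.*
- *Read$(j)$ branches on mailbox $j$ and clears it.*
- *Send$(j)$ sets mailbox $j$ of a unit with the same program and origin $(14a,a/2)$, provided that this unit is executing only assignments and tests. If there is no unit there, it has no effect.*

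*The unit works inside its box $[-6a,6a]^2$, or inside $[-6a,20a]\times[-7a,7a]$ during Send, and keeps at least 20 from the boundary. Except for a sender and its receiver, other robots must stay out of this region.*

**Proof:** The unit consists of two machines, V and H, which share one head and move each other.

*Layout.* V is a frame from Lemma 2. Its lanes form *tracks*, each consisting of the nine columns within 4 of an axis. The axes are $x=0,40,80,\dots,80+40m$. V owns the following loose objects, listed at their home positions:

- a *messenger* pebble at $(0,0)$;
- two *shuttle* pebbles at $(40,2a)$ and $(80,2a)$;
- mailbox pebbles at $(x_j+2b_j,\ y_j)$, where $x_j=80+40j$, $y_j=3a/2+40j\le7a/4$, and $b_j$ is the stored bit; and
- four buoys near $(\pm2a,\pm3a)$.

The buoys always stay within 20 of the rows $y=\pm3a$, which we call V's *rails*. Their slants are fixed below.

H is built in the same way with a different program and then reflected in the line $y=x$. It has no mailboxes and no messenger of its own. Its frame lies in $4a\le|x|\le5a$, $|y|\le a$, in columns divisible by 4. Its shuttles lie in column $2a$, its buoys lie near $(\pm3a,\pm2a)$, and the messenger lies on its central track.

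The vertical band $|x|\le a$ and V's rails contain no object of H at home. The corresponding horizontal band and H's rails contain no object of V at home except the messenger. The messenger affects only H's central track. These facts persist under displacements of one square in each coordinate. We describe the operations of V, and those of H follow by reflection.

*Moving loose pebbles.* A shot on a lane adjacent to a loose pebble kicks it. The two adjacent lanes and two directions give all four diagonal displacements. So V can move a loose pebble to any square in the strip that is within two columns of its axis and has the same parity of $x+y$. In particular, a shuttle can reach any row needed below.

*Horizontal flights.* A shuttle at $(x,y-2)$ turns a northbound shot on lane $x+2$ east along row $y$. It turns a northbound shot on lane $x-2$ west along that row. Conversely, a head arriving horizontally at distance 2 from a shuttle is turned onto a lane of its track and so returns to the frame.

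To push a buoy, one shuttle sends the head along the appropriate row and catches it on its return. To pull a buoy, the head leaves on some row $y$ and returns on row $y\pm1$. Send it with the shuttle farther from the buoy, and put the nearer shuttle in row $y\pm3$, with the same sign. The head passes this shuttle at distance 3 on the way out and is caught by it on the way back. The shuttles go home after each use.

*Moving buoys.* Consider an eastern buoy and track its midpoint. A pull displaces it by $(-1,0)$ and reverses its slant. A push keeps the slant and displaces it by $(1,1)$ for one slant and $(1,-1)$ for the other. Starting from the first slant, the following sequences restore the slant:

| Sequence | Displacement |
|---|---|
| push | $(1,1)$ |
| pull, push, pull | $(-1,-1)$ |
| push, pull, pull | $(-1,1)$ |
| push, pull, push, push, pull | $(1,-1)$ |

The other slant and the western buoys are symmetric. So V can translate a buoy by any diagonal step, and can bring it to any column along its side of the rail.

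*Cross shots.* Let $4a\le x\le15a$. Position the southeastern buoy so that it turns an eastbound head north onto column $x$. Position the northeastern buoy so that it turns this head west. Send the head out with one shuttle and catch it with the other. The head then traverses column $x$ northward from rail to rail. We call this a *cross shot*.

Southbound and western cross shots are symmetric. The southeastern buoy turns east to north or south to west, and both turns require slant $(1,1)$. The northeastern buoy turns north to west or east to south, and both require slant $(1,-1)$. Thus one slant per buoy serves both directions. Kicks along column $x$ change neither the route nor the duration of a cross shot.

*Moving the other frame.* Let $d=(d_1,d_2)$. For each column $x$ divisible by 4 with $4a<|x|<5a$, V fires a cross shot on column $x+d_1$ in direction $(0,-d_2)$. Taking $a$ large enough puts all of H's frame in these columns. The shot kicks every frame pebble of column $x$ by $d$. Pebbles from other columns are at distance at least 3 from its lane, whether or not they have already moved. No loose object other than the two buoys in use is near the column.

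After all these shots, H's frame has been translated by $d$, with its stored bits intact. This *sweep* needs no information about the frame except $a$.

*Move$(d)$.* The instruction has four stages.

1. V sweeps H's frame by $d$ and puts each of its own loose objects at its home position plus $d$.
2. V fires one of the four shots at distance 2 from the messenger, chosen according to $d$. These are turned into four different shots of H's central track, so H receives the head and learns $d$.
3. Relative to H's frame, V's frame and H's loose objects are now displaced by $-d$. H sweeps V's frame by $d$ and brings its own loose objects home.
4. H returns the head to V with a fixed shot turned by the messenger.

Every object has now moved by $d$.

*Read$(j)$.* A shuttle sends the head east along row $y_j+2$. The mailbox turns it north onto lane $x_j+2+2b_j$, which reveals $b_j$. V then clears the mailbox with the two shots used to clear a cell.

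*Send$(j)$.* V fires a northbound cross shot on column $14a+x_j+1$ and a southbound cross shot on column $14a+x_j+2$. It then brings its buoys home. These are the two shots that set the receiver's mailbox.

In the receiver's coordinates, the sender's rails are the rows $5a/2$ and $-7a/2$. Every object of the receiver is more than $a/4$ from both rails. Between them, only mailbox $j$ is near the two columns. The receiver's head stays in $y\ge4a$ by Lemma 2. Hence nothing else is disturbed, and the sender's head follows the same route whether or not the receiver exists.

*Equal durations.* Store $a$ in read-only $\ell$-bit registers, and use $\ell$-bit work registers for coordinates and loop counters. Initialize the work registers at the start of each instruction. The program texts then have size polynomial in $n+\ell$ and do not depend on $a$.

For each unit instruction, mark a square with even coordinate sum on the last segment of the wire that enters its code. By Lemma 2, the time between consecutive marks depends only on the edge $f$ of the unit program being followed.

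These times are even. The displacement between marks has even coordinate sum, so by Lemma 1 it suffices to show that the number of pushes is even. A push moves a buoy's midpoint across its rail by $\pm1$, and a pull does not move it across the rail. In Move, each of the eight buoys therefore receives an odd number of pushes. In any other instruction, each receives an even number.

On each edge $f$, insert a loop that copies a private read-only $\ell$-bit number $N_f$ and counts it down to zero. Let $t_f(N)$ be the resulting time between marks when $N_f=N$. It is even, and
$$t_f(N)\ge N,\qquad t_f(N+1)-t_f(N)\le G.$$
Here $G$ is polynomial in $n+\ell$ and independent of $a$, since the loop uses only wires between cells.

For the wire leaving each such loop, place the eastern private column beyond all ordinary ones, with $G$ spare columns to its east. Choose $a$, polynomial in $n+\ell$, large enough for the whole layout. Put $\theta=\max_f t_f(0)$. Each instruction uses polynomially many shots, so $\theta$ is also polynomial in $n+\ell$. We can therefore fix $\ell=O(\log(n+2))$ so that all coordinates and $\theta+1$ fit in the registers.

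Let $N_f$ be the least $N$ with $t_f(N+1)>\theta$. Then $\theta-t_f(N_f)$ is an even number in $[0,G)$. Shift the private column of the wire leaving the loop east by half this number. Edge $f$ now takes exactly $\theta$ steps. No other duration changes, because no other edge uses that wire and the duration of a sweep does not depend on the frame swept. All these values can be found by simulation in polynomial time. ∎

### A.4 The main results

**Result A** (restated): If $W$ contains the initially non-blank squares and each agent changes at most $k$ squares outside $W$, then $c((k+1)|T|+|W|)$ robots running $U$ emulate $T$. The numbers $c,s,\tau$ are polynomial in $\lambda+k$, and the positioning is computable in polynomial time.

**Proof:** All units run the same unit program and start together. There are $k+2$ *kinds* of unit, distinguished only by their variables:

- a *marker*, which stores the type of a square;
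- an *agent unit*, which stores the controller and state of an agent; and
- *spares* numbered $1,\dots,k$, which accompany an agent unit.

Initially each square of $W$ has a marker, and each agent's square has an agent unit and $k$ spares. A square never has two units of the same kind. Each unit also stores the parity of the round and the coordinates of its square modulo $M=2r+6$.

Let $s=100a(k+2)$. The block of $z$ contains the *berths*
$$sz+(25a+50ai,\ 25a),\qquad 0\le i<2(k+2),$$
one for each kind and parity. At the start of round $t$, each unit has its origin at the berth for its square, its kind and the parity of $t$. The decoding map reads the variables of the units at these berths. An absent marker means a blank square, and an absent agent unit means an unoccupied one.

Units travel along the *streets* $x\in50a\mathbb Z$ and $y\in50a\mathbb Z$, advancing by pairs of diagonal moves. A unit reaches a berth $q$, or the sending position $q-(14a,a/2)$, by travelling horizontally from the street immediately west of $q$. It leaves the same way. On these routes its origin stays at least $14a-1$, in some coordinate, from every berth other than those at which it starts or ends. Thus its box misses the boxes of all berthed units. The rectangle used in Send meets only the box at the intended berth.

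Divide the units into $(k+2)M^2$ classes by their kind and their square modulo $M$ at the start of the round. A round has three stages.

1. *Exchange.* The classes take turns. Each unit of the active class visits the sending positions of all berths of the current parity belonging to squares within distance $r+1$. At each, it transmits a presence bit and its stored description, calling Send for the bits equal to 1. Mailboxes are indexed by the offset between the two squares, the sender's kind and the bit position. The unit then returns to its berth. The other units meanwhile execute only assignments and tests. After each turn, every unit reads and clears all its mailboxes and records the bits received.

2. *Compute.* Each unit now knows the descriptions of all squares within distance $r+1$, and which units they hold. It evaluates the specification for every agent within distance one. A marker obtains its square's new type. An agent unit and its spares obtain the agent's new state and square. If the agent changes a square that has no marker, its lowest-numbered remaining spare becomes that square's marker. Such a spare exists by the hypothesis on $k$. No other agent changes that square in the same step, since the run has not failed.

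3. *Relocate.* The classes again take turns. Each unit travels to the berth for its new square, its new kind and the next parity. These berths were vacant at the start of the round, and no two units have the same destination. Finally, each unit updates its stored coordinates and parity and erases the recorded messages.

An active unit stays within $r+2$ blocks of its starting block. Two units of one class start at least $2r+6$ blocks apart in some coordinate, so they do not meet, and neither sends to the other. All mailboxes of a moving unit are clear. The conditions of Lemma 3 therefore hold.

Every unit can be made to execute the same number of instructions in each turn and stage. The program runs through all classes and all possible routes in a fixed order. Each Move or Send is guarded by a test whose other branch is a dummy assignment. The branches of all other data-dependent instructions are padded to equal length. Since every instruction takes $\theta$ steps, all units stay synchronized, including units that have never met. Let $\tau$ be the duration of a round. Induction on the rounds gives the three conditions of emulation.

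It remains to bound the sizes. There are polynomially many classes, mailboxes and routes in $\lambda+k$. Each route consists of polynomially many straight segments, whose lengths we store in $\ell'$-bit registers. The program text therefore does not depend on $a$ and has size polynomial in $\lambda+k+\ell'$. By Lemma 3, the same bound holds for $a$ and hence for all segment lengths. Some $\ell'=O(\log(\lambda+k+2))$ accommodates them. Thus $c$, $s$ and $\tau$ are polynomial in $\lambda+k$. The initial positioning consists of $(k+1)|T|+|W|$ translated units, each computable in polynomial time. ∎

**Result B** (restated): No team running a disoriented one-state controller of radius at most one, without changing squares, emulates an agent that walks east forever.

**Proof:** A radius-one view with zero, two or four neighbours has a symmetry that fixes none of the four directions. A robot with such a view stays. A robot with one neighbour must stay, step toward it, or step away from it, and the choice is the same in all orientations.

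Suppose the choice is to step away. A robot minimizing $x+y$ has neighbours only to its north or east, so it stays or decreases $x+y$. Hence the minimum of $x+y$ over the team never increases.

In the other two cases, a moving robot either steps onto a neighbour's square or has three neighbours. If it has three, one of them is to its north or east. Either way its new value of $x+y$ is at most the old value of a neighbour. Hence the maximum of $x+y$ never increases.

In all cases, some robot always has $x+y$ at most the initial maximum. Emulating the eastbound agent would require the minimum of $x+y$ at the times $t\tau$ to tend to infinity, as $W$ is empty. ∎

**Result C** (restated): For a constant $K$ and teams of at most $K$ robots running $U$, BlankVer is undecidable on the unbounded grid and PSPACE-complete in a rectangle given in binary.

**Proof:** We use the standard simulation of a one-tape Turing machine by a machine with three counters [12]. Two counters hold the two halves of the tape as integers, and the third is scratch space. A computation in space $S$ uses counter values $2^{O(S)}$, and the initial values are computable in polynomial time.

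A fixed three-counter machine is simulated by five agents with $r=4$ on the blank grid. One rests at $(0,1)$. Three stand in rows 2, 3 and 4, in the columns given by the counter values. A leader walks on row 0 and holds the control state.

The leader tests a counter for zero from column 0. To change a counter, it walks east to that counter's column, signals the change by its state, and walks back until it is level with the resting agent. If the machine accepts, the leader walks to $(-7,0)$ and stays there. Otherwise no agent ever enters a negative column.

Apply Result A with $W=\emptyset$ and $k=0$. This gives a team of $5c$ robots, a number independent of the input. Let the target be an agent berth in the block of $(-7,0)$. If the machine accepts, the messenger of the leader's unit eventually occupies the target. If it does not, condition 3 of emulation keeps all robots out of that block, because $r+2=6$.

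Starting from a universal Turing machine gives undecidability. Starting from a polynomial-space machine for a PSPACE-complete language gives PSPACE-hardness, since the robots then stay in a rectangle whose dimensions have polynomially many bits. Let $K$ be the larger of the two team sizes. For membership in PSPACE, simulate the team using binary coordinates, and stop once the number of steps exceeds the number of configurations. ∎
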